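\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title[Nonuniformities attainable by output feedback]{Nonuniform complete observability; the exponents attainable by output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suitably small output feedbacks are known to preserve nonuniform complete observability. We ask how much of the nonuniformity a feedback can remove. For a finite dimensional linear system with measurable, locally bounded coefficients, we determine all exponents $\nu_0,\nu_1\geq0$ for which some locally bounded output injection places both observability Gramians, on windows of fixed length, between multiples of $e^{-2\nu_0t}I$ and $e^{2\nu_1t}I$. There are exactly two obstructions: the local size of the output matrix, and the size of the motions that a force can produce without being seen at the output. The second one constrains only the sum $\nu_0+\nu_1$. In particular, we characterize the systems that such an injection makes uniformly completely observable in Kalman's sense. We deduce a criterion for detectability in both directions of time and, by duality, the corresponding classification for controllability.
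\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of art}
Consider the linear time-varying system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\geq0,
\end{equation}
with state $x(t)\in\R^n$ and output $y(t)\in\R^m$. Our only standing assumption is that $A$ and $C$ are measurable and locally bounded. A \emph{gain} is any measurable, locally bounded function $K$ with values in $M_{n\times m}(\R)$. The associated \emph{output feedback}, or output injection, replaces the pair $(A,C)$ by $(A-KC,C)$. This operation does not affect observability on an interval, but it does affect the Gramians, which measure how well the state can be recovered.

\subsubsection{\textnormal{\textbf{Uniform framework}}}
Kalman's \emph{uniform complete observability} (UCO) \cite{Kalman} requires upper and lower bounds for two Gramians, independent of the position of the observation window. It is preserved by bounded gains; see \cite{AM}, and \cite{ZZ} for explicit estimates. Consequently, a bounded gain never turns a system that is not UCO into one that is.

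Ikeda, Maeda and Kodama \cite{IMK72,IMK75} related Kalman's uniform properties to the assignment of exponential rates by feedback. Their converse theorems, which recover the Gramian bounds from the rates, concern bounded systems. For bounded systems there is also Tonkov's criterion, which expresses uniform complete controllability through steering with bounded inputs. Zaitsev \cite{Zaitsev} showed that this criterion and Kalman's definition no longer agree under weak assumptions on the coefficients.

\subsubsection{\textnormal{\textbf{Nonuniform framework}}}
Following the work on controllability in \cite{HMR}, Huerta \cite{H} introduced \emph{nonuniform complete observability} (NUCO). Here the Gramian bounds may deteriorate like $e^{-2\nu_0t}$ and $e^{2\nu_1t}$, and the exponents $\nu_0,\nu_1$ are called the Gramian nonuniformities. The main theorem of \cite{H} says that output feedback preserves NUCO when the plant has nonuniform bounded growth and the product $\|K(t)\|\,\|C(t)\|$ decays at a suitable exponential rate. Its proof replaces $(\nu_0,\nu_1)$ by $(2\nu_0+\nu_1,\nu_1)$. Huerta and Monz\'on \cite{HM1,HM2} then formulated NUCO with both Gramians, revisited the preservation theorem and studied the link with detectability.

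These results estimate how much worse the exponents can become. To the best of our knowledge, the opposite question has not been considered:
\begin{quote}
\emph{Which nonuniformities can be attained by output feedback? In particular, which systems can be made UCO?}
\end{quote}

\subsection{Novelty of this work}
We answer this question for windows of fixed length, with the same exponents for both Gramians (Definition \ref{deftype}). Call a forced motion $dx=Ax\,ds+f$ \emph{silent} if $Cx=0$ almost everywhere. Theorem \ref{main} states that $(\nu_0,\nu_1)$ is attained by some gain if and only if there are $\sigma,c>0$ such that, for all $t\geq0$,
\[
c^{-1}e^{-2\nu_0t}\leq\int_t^{t+\sigma}\|C(s)\|^2ds\leq ce^{2\nu_1t},
\]
and every silent motion on $[t,t+\sigma]$ satisfies
\[
\sup|x|\leq ce^{(\nu_0+\nu_1)t}\,\|f\|,
\]
where $\|f\|$ is the total variation of the force. No growth condition is imposed on the plant. Up to its boundary, the attainable set is thus described by three numbers (Corollary \ref{polygon}).

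The uniform case has two further consequences. When $\|C(t)\|=O(e^{\delta t})$, Theorem \ref{gainsize} decides whether UCO can be reached with a gain of size $O(e^{\delta t})$. Theorem \ref{twosided} shows that a system is uniformly exponentially detectable in both directions of time, with locally bounded gains, exactly when it becomes UCO after an output feedback and a scalar rescaling of the output. This is a converse of Ikeda--Maeda--Kodama type with no global bound on the coefficients.

The main difficulty is that the condition on silent motions produces a separate dual trajectory for each time and each state, while a single gain has to serve all of them, both forward and backward in time. Lemma \ref{frame} overcomes this with a loss that depends only on $n$.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $X^\top$ for the transpose. Symmetric matrices are ordered as quadratic forms. The transition matrices of $A$ and $A-KC$ are $\Phi$ and $\Phi_K$. The letter $c$ denotes a constant, at least $1$, which may change from line to line but never depends on the time or on the position of a window. Pointwise statements about measurable functions are understood almost everywhere.

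\subsection{Structure of the article}
Section 2 fixes the notion of nonuniformity. Section 3 introduces silent motions, proves that the two conditions are necessary, and gives a dual formulation and examples. Section 4 contains the construction of the gain and its consequences. Section 5 lists the questions that remain.

\section{Observability: basic notions and nonuniform preliminaries}

The two Gramians of \eqref{sys} on $[a,b]$ are
\begin{align*}
M(a,b)&=\int_a^b\Phi(s,a)^\top C(s)^\top C(s)\Phi(s,a)\,ds,\\
N(a,b)&=\int_a^b\Phi(s,b)^\top C(s)^\top C(s)\Phi(s,b)\,ds.
\end{align*}

\begin{definition}\label{deftype}
Let $\nu_0,\nu_1\geq0$. The pair $(A,C)$ is \emph{NUCO of type $(\nu_0,\nu_1)$} if there are a constant $\sigma_0>0$ and positive functions $\vartheta_0,\vartheta_1$ such that
\begin{equation}\label{type}
\vartheta_0(\sigma)e^{-2\nu_0t}I\leq G\leq\vartheta_1(\sigma)e^{2\nu_1t}I
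\end{equation}
for $G=M(t,t+\sigma)$ and for $G=N(t,t+\sigma)$, whenever $t\geq0$ and $\sigma\geq\sigma_0$. The type is \emph{attainable} for $(A,C)$ if $(A-KC,C)$ has this type for some gain $K$.
\end{definition}

\begin{remark}
We compare this definition with the earlier ones.
\begin{itemize}
\item[a)] Type $(0,0)$ is UCO in the sense of Kalman \cite{Kalman}, and this is how we use the term.
\item[b)] The definition is that of \cite{HM1,HM2}, with common exponents for $M$ and $N$ and a constant threshold $\sigma_0$. In \cite{H} only $M$ is estimated. Under the hypothesis $\|\Phi(t,s)\|\leq K_0e^{\varepsilon s+a|t-s|}$ of the theorems there, the estimate for $M$ implies the one for $N$, with both exponents increased by $\varepsilon$.
\item[c)] In \cite{H,HM1,HM2} the threshold may depend freely on $t$. Some restriction is needed for the exponents to carry information. Otherwise one can require $\sigma_0(t)\geq t$, and the inequalities $e^{-2\nu_0t}\geq e^{-2\nu_0\sigma}$ and $e^{2\nu_1t}\leq e^{2\nu_1\sigma}$ absorb both exponents into $\vartheta_0$ and $\vartheta_1$.
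\end{itemize}
\end{remark}

As in \cite{H}, the \emph{dual system} of \eqref{sys} is
\begin{equation}\label{dual}
\dot p=-A^\top p+C^\top u.
\end{equation}
A \emph{dual trajectory} is a solution $(p,u)$ of \eqref{dual}, with $u$ locally bounded unless we say otherwise. We use the same name for a pair of matrices $(X,U)$ whose columns are dual trajectories.

\section{Silent motions; duality and examples}

\subsection{Two obstructions that feedback cannot change}

\begin{definition}
A \emph{motion} on $[a,b]$ is a function
\[
x(s)=\Phi(s,a)x(a)+\int_{(a,s]}\Phi(s,r)\,f(dr),
\]
where the \emph{force} $f$ is a finite $\R^n$-valued measure on $(a,b]$, with total variation $\|f\|$. Equivalently, $x$ is right continuous and of bounded variation, and $f=dx-Ax\,ds$. The motion is \emph{silent} if $Cx=0$ almost everywhere.
\end{definition}

For a silent motion we have $Ax=(A-KC)x$. Hence $(A,C)$ and $(A-KC,C)$ have the same silent motions with the same forces, and the following conditions are invariant under output feedback.

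\medskip
\noindent$(\mathrm O_{\nu_0,\nu_1})$ There are $\sigma,c$ such that, for all $t\geq0$,
\begin{equation}\label{O}
c^{-1}e^{-2\nu_0t}\leq\int_t^{t+\sigma}\|C(s)\|_F^2\,ds\leq ce^{2\nu_1t}.
\end{equation}

\noindent$(\mathrm S_\nu)$ There are $\sigma,c$ such that, for all $t\geq0$, every silent motion on $[t,t+\sigma]$ satisfies $\sup|x|\leq ce^{\nu t}\|f\|$.

\medskip
Each of these three inequalities remains true, with another constant, when $\sigma$ is increased.

\begin{proposition}\label{necessary}
If $(A-KC,C)$ is NUCO of type $(\nu_0,\nu_1)$ with threshold $\sigma_0$, then $(\mathrm O_{\nu_0,\nu_1})$ and $(\mathrm S_{\nu_0+\nu_1})$ hold. Moreover, $\|\Phi_K(r,s)\|\leq ce^{(\nu_0+\nu_1)t}$ for $r,s\in[t,t+2\sigma_0]$.
\end{proposition}

\begin{proof}
By invariance we may assume that $K=0$. For $s\in H=[t,t+2\sigma_0]$ put
\[
G(s)=\int_H\Phi(r,s)^\top C(r)^\top C(r)\Phi(r,s)\,dr=N(t,s)+M(s,t+2\sigma_0).
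\]
We claim that
\begin{equation}\label{G}
c^{-1}e^{-2\nu_0t}I\leq G(s)\leq ce^{2\nu_1t}I.
\end{equation}
The lower bound holds because $H$ contains $[s,s+\sigma_0]$ or $[s-\sigma_0,s]$. For the upper bound, use $M(s,t+2\sigma_0)\leq M(s,s+2\sigma_0)$ and, if $s\geq2\sigma_0$, $N(t,s)\leq N(s-2\sigma_0,s)$. If $s\leq2\sigma_0$, then $N(t,s)\leq N(0,s)$ is bounded by continuity.

The identity $G(s)=\Phi(r,s)^\top G(r)\Phi(r,s)$ and \eqref{G} give the bound for $\Phi$. The same identity gives $G(s)^{-1}=\Phi(s,t)G(t)^{-1}\Phi(s,t)^\top$, and therefore
\[
\int_H\tr\bigl(C(s)G(s)^{-1}C(s)^\top\bigr)\,ds=\tr\bigl(G(t)^{-1}G(t)\bigr)=n.
\]
Together with \eqref{G}, this proves \eqref{O} for $\sigma=2\sigma_0$.

Finally, let $x$ be silent on $H$ and write $f=\omega\,|f|$ with $|\omega|=1$. For every $s\in H$ and almost every $r\in H$, variation of constants and $C(r)x(r)=0$ yield
\[
|C(r)\Phi(r,s)x(s)|\leq\int|C(r)\Phi(r,q)\omega(q)|\;|f|(dq).
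\]
Minkowski's inequality in $L^2(H,dr)$ gives $|G(s)^{1/2}x(s)|\leq\sup_{q\in H}\|G(q)\|^{1/2}\|f\|$. Now $(\mathrm S_{\nu_0+\nu_1})$ follows from \eqref{G}.
\end{proof}

\subsection{Dual point of view}
Condition $(\mathrm S_\nu)$ says that the dual system can be steered with overshoot $O(e^{\nu t})$ when the size of the input is left free.

\begin{proposition}\label{steer}
For $\nu\geq0$ the following are equivalent.
\begin{itemize}
\item[a)] Condition $(\mathrm S_\nu)$ holds.
\item[b)] There are $\sigma,c$ and a nondecreasing function $g\colon[0,\infty)\to[1,\infty)$ such that, for all $t\geq0$ and all absolutely continuous $x$,
\begin{equation}\label{E}
\max_{[t,t+\sigma]}|x|\leq ce^{\nu t}\int_t^{t+\sigma}\bigl(|\dot x-Ax|+g(t)|Cx|\bigr)\,ds.
\end{equation}
\item[c)] There are $\sigma,c$ such that, for all $t\geq0$ and $\xi_0,\xi_1\in\R^n$, some dual trajectory on $[t,t+\sigma]$ goes from $\xi_0$ to $\xi_1$ with $|p|\leq ce^{\nu t}(|\xi_0|+|\xi_1|)$.
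\end{itemize}
If \eqref{E} holds, then \textnormal{c)} holds with the same $\sigma,c$ and with $|u|\leq cg(t)e^{\nu t}(|\xi_0|+|\xi_1|)$.
\end{proposition}

\begin{proof}
a)$\Rightarrow$b). Fix the constants $\sigma$ and $c\geq1$ of $(\mathrm S_\nu)$. It suffices to show that, for each $\tau$, inequality \eqref{E} holds for all $t\leq\tau$ with the constant $3c$ and some number in place of $g(t)$. If not, there are $t_j\leq\tau$, functions $x_j$ on $[t_j,t_j+\sigma]$ and points $s_j$ such that, with $f_j=\dot x_j-Ax_j$,
\[
\max|x_j|=|x_j(s_j)|=1,\qquad\int|f_j|\leq\frac{e^{-\nu t_j}}{3c},\qquad\int|Cx_j|\leq\frac1j.
\]
Extend $x_j$ to $[0,\tau+\sigma]$ by solutions of $\dot x=Ax$. The extensions are uniformly bounded. Along a subsequence, $t_j\to t_*$, $s_j\to s_*$, the vectors $x_j(0)$ converge, and the measures $f_j\,ds$ and $|f_j|\,ds$ converge weakly$^*$. By variation of constants, $x_j$ converges to a motion $x$ outside the countable set of atoms of the last limit.

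On $[t_*,t_*+\sigma]$ this motion is silent, and its force has norm at most $e^{-\nu t_*}/(3c)$. So $|x|\leq1/3$ there. On the other hand, integrating $\dot x_j=Ax_j+f_j$ gives $|x_j(s)|\geq2/3-c'|s-s_j|$, with $c'$ independent of $j$. This is a contradiction at the points of convergence in $[t_*,t_*+\sigma]$ that are close to $s_*$.

b)$\Rightarrow$c). By \eqref{E}, the functional
\[
(\dot x-Ax,\;g(t)Cx)\longmapsto\langle\xi_1,x(t+\sigma)\rangle-\langle\xi_0,x(t)\rangle
\]
is well defined on a subspace of $L^1\times L^1$ and has norm at most $ce^{\nu t}(|\xi_0|+|\xi_1|)$. The Hahn--Banach theorem provides $p,u\in L^\infty$, with the stated bounds, such that
\[
\int_t^{t+\sigma}\bigl(\langle p,\dot x-Ax\rangle+\langle u,Cx\rangle\bigr)\,ds=\langle\xi_1,x(t+\sigma)\rangle-\langle\xi_0,x(t)\rangle
\]
for all absolutely continuous $x$. This is the weak form of \eqref{dual} with $p(t)=\xi_0$ and $p(t+\sigma)=\xi_1$.

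c)$\Rightarrow$a). For a silent motion and a dual trajectory we have $d\langle p,x\rangle=\langle p,f\rangle$. Thus c) bounds $|x(t)|$ and $|x(t+\sigma)|$ by $ce^{\nu t}\|f\|$. Every point of a window of length $2\sigma$ is an endpoint of a subinterval of length $\sigma$, so $(\mathrm S_\nu)$ holds with the window $2\sigma$.
\end{proof}

\subsection{Examples}\label{examples}
We test $(\mathrm S_\nu)$ here, and read off the attainable types from Theorem \ref{main} below.

If $C(t)$ is injective, a silent motion vanishes except for a possible jump at the right endpoint. Then $(\mathrm S_0)$ holds for every $A$. In particular, in the example of \cite[Subsection 3.2]{H}, the contribution of the plant to the exponents can be removed entirely.

Next, consider
\begin{equation}\label{ex}
\dot x_1=b(t)x_2,\qquad\dot x_2=a(t)x_2,\qquad y=x_1,
\end{equation}
with $b>0$. Condition $(\mathrm O_{\nu_0,\nu_1})$ always holds. A silent motion on $[t,t+1]$ has $x_1=0$ on $[t,t+1)$, so that $\|f_1\|=|x_1(t+1)|+\int b|x_2|$ and $f_2=dx_2-ax_2\,ds$. Bounding $|x_2|$ by its mean plus its variation, we obtain
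\begin{equation}\label{exbound}
\sup|x|\leq|x_1(t+1)|+\int(1+|a|)|x_2|+\|f_2\|\leq\Bigl(2+\sup_{[t,t+1]}\frac{1+|a|}{b}\Bigr)\|f\|.
\end{equation}

\emph{A nonuniformity that can be moved but not reduced.} Take $a=0$ and $b(t)=e^{-\eta t}$ with $\eta>0$. In the coordinates $(x_1,e^{-\eta t}x_2)$ the system is autonomous and observable, so \eqref{ex} has type $(\eta,0)$. By \eqref{exbound} and the silent motion $x\equiv(0,1)$, condition $(\mathrm S_\nu)$ holds exactly when $\nu\geq\eta$. The attainable types are therefore those with $\nu_0+\nu_1\geq\eta$. They include $(0,\eta)$ and $(\eta/2,\eta/2)$.

\emph{A threshold for uniformity.} Take $a(t)=t\sin t$ and $b(t)=(1+t)^\beta$ with $\beta\geq0$. By \eqref{exbound}, $(\mathrm S_\nu)$ holds for every $\nu>0$, and also for $\nu=0$ if $\beta\geq1$. Suppose that $\beta<1$. Given $\sigma$, let $h=\min\{\sigma,1\}$ and $t=2\pi j+5\pi/4$, so that $a\leq-t/2$ on $[t,t+h]$. Put $x_1=0$, and let $x_2(s)=\exp\int_t^sa$ on $[t,t+h)$ and $x_2=0$ afterwards. Then $|x(t)|=1$, whereas
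\[
\|f\|\leq\frac{2(2+t)^\beta}{t}+e^{-th/2}\longrightarrow0\qquad(j\to\infty).
\]
Thus every type other than $(0,0)$ is attainable, and the system can be made UCO if and only if $\beta\geq1$.

\section{Assignment of the nonuniformities by output feedback}

\subsection{Technical results}
The first lemma adapts to time-varying kernels the classical bound of the $L^1$ norm of an impulse response by twice the sum of its Hankel singular values \cite{BD,GCP}.

\begin{lemma}\label{kernel}
Let $\alpha$ and $\beta$ be bounded measurable matrix functions on $[a,b]$, where $\alpha$ has $n$ columns and $\beta$ has $n$ rows. Suppose that, for every $\tau$, the kernel $\alpha(t)\beta(s)$ defines a contraction from $L^2(a,\tau)$ to $L^2(\tau,b)$. If $h>0$ is measurable and $h,1/h$ are bounded, then
\[
\iint_{a<s<t<b}\|\alpha(t)\beta(s)\|_F\,h(t)h(s)\,ds\,dt\leq2n\int_a^bh^2.
\]
\end{lemma}

\begin{proof}
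Taking $\int_a^th^2$ as the new time and replacing $\alpha,\beta$ by $\alpha/h,\beta/h$ preserves the hypothesis and reduces the claim to $h=1$. Fix $\tau$, and put $P=\int_a^\tau\beta\beta^\top$ and $Q=\int_\tau^b\alpha^\top\alpha$. The hypothesis says that $P^{1/2}QP^{1/2}\leq I$, so $\tr(QP)\leq n$. Insert $SS^{-1}$ between $\alpha$ and $\beta$, where $S=(P+\epsilon I)^{1/2}$. Integrating over those $r>0$ for which $\tau\pm r\in[a,b]$, we get from the Cauchy--Schwarz inequality
\[
\int\|\alpha(\tau+r)\beta(\tau-r)\|_F\,dr\leq\sqrt{\tr(QS^2)\tr(S^{-2}P)}\leq\sqrt{(n+\epsilon\tr Q)\,n}.
\]
Let $\epsilon\to0$ and integrate in $\tau$. The substitution $(t,s)=(\tau+r,\tau-r)$ has Jacobian $2$, which gives the result.
\end{proof}

The next lemma replaces a continuum of dual trajectories by a finite family that works at all times. It is essential that its constants do not depend on $A$, $C$ or the intervals.

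\begin{lemma}\label{frame}
Let $J\subset H=[a,b]$ be nondegenerate compact intervals and let $\Lambda,g\geq1$. Suppose that, for every $t\in J$ and every unit vector $\xi$, there is a dual trajectory on $H$ with
\[
p(a)=p(b)=0,\qquad p(t)=\xi,\qquad|p|^2+g^{-2}|u|^2\leq\Lambda^2.
\]
Then there is a dual trajectory $(X,U)$ on $H$, with finitely many columns and $X(a)=X(b)=0$, such that
\[
XX^\top\geq\tfrac12I\ \text{ on }J,\qquad\|X\|_F\leq9n\Lambda\ \text{ and }\ \|U\|_F\leq9n\Lambda g\ \text{ on }H.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the space of functions $z=(p,u/g)$, where $(p,u)$ solves \eqref{dual} on $H$ with $u\in L^2$ and $p(a)=p(b)=0$. Put $R=8n\Lambda$.

\emph{Step 1.} Let $Z\geq0$ be a symmetric $n\times n$ matrix function vanishing outside $J$ and let $\mu\geq0$ be a scalar function, both bounded and measurable. We claim that
\begin{equation}\label{claim}
\int_Hp^\top Zp\leq\int_H\mu|z|^2\ \text{ for all }z\in\mathcal T\quad\Longrightarrow\quad\int_H\tr Z\leq R^2\int_H\mu.
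\end{equation}
By adding a small constant to $\mu$, we may assume that $1/\mu$ is bounded. Consider the linear system in $(p,x)\in\R^{2n}$ given by
\[
\dot p=-A^\top p+C^\top u,\qquad\dot x=Ax+\mu p,\qquad u=g^2\mu^{-1}Cx.
\]
For a solution, with $z=(p,u/g)$, and for any $z'=(p',u'/g)\in\mathcal T$, we have
\begin{equation}\label{green}
\frac{d}{ds}\langle x,p'\rangle=\mu\langle z,z'\rangle.
\end{equation}
Let $E_a$ and $E_b$ be the $n$-dimensional spaces of solutions with $p(a)=0$ and with $p(b)=0$. For a solution in $E_a\cap E_b$, taking $z'=z$ in \eqref{green} gives $z=0$. Then $\langle x,p'\rangle\equiv0$ for all $z'\in\mathcal T$, so $x=0$ on $J$ by hypothesis, and the solution is zero. Hence $E_a\oplus E_b$ is the whole solution space.

Given $t\in H$ and $\xi\in\R^n$, there are therefore unique $e_a\in E_a$ and $e_b\in E_b$ with $e_a(t)-e_b(t)=(0,\xi)$. Following $e_a$ before $t$ and $e_b$ after $t$ defines an element $z_{t,\xi}\in\mathcal T$, and \eqref{green} gives
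\begin{equation}\label{repr}
\langle\xi,p'(t)\rangle=\int_H\mu\langle z_{t,\xi},z'\rangle\qquad(z'\in\mathcal T).
\end{equation}
Write $\sqrt{\mu(s)}\,z_{t,\xi}(s)=\kappa(t,s)^\top\xi$ and $k(t,s)=Z(t)^{1/2}\kappa(t,s)$. Expansion in fixed bases of $E_a$ and $E_b$ shows that, on each of the triangles $s<t$ and $s>t$, the kernel $k$ has the form $\alpha(t)\beta(s)$, with bounded factors and inner dimension $n$.

The integral operator with kernel $k$ maps $\sqrt\mu\,z'$ to $Z^{1/2}p'$, by \eqref{repr}. It annihilates the orthogonal complement of $\sqrt\mu\,\mathcal T$ in $L^2(H)$, because $z_{t,\xi}\in\mathcal T$. By the assumption in \eqref{claim} it is a contraction. Thus Lemma \ref{kernel} applies on the triangle $s<t$ and, after reversing time, on the triangle $s>t$.

For $t\in J$ and $\xi\neq0$, use in \eqref{repr} the trajectory through $\xi/|\xi|$ given by the hypothesis. This yields $|\xi|\leq\Lambda\int_H|\kappa(t,s)^\top\xi|\sqrt{\mu(s)}\,ds$. Applying this to the columns of $Z(t)^{1/2}$ and using Minkowski's inequality, we obtain
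\[
\phi(t):=\sqrt{\tr Z(t)}\leq\Lambda\int_H\|k(t,s)\|_F\sqrt{\mu(s)}\,ds.
\]
We may assume that $\|\phi\|_2>0$. Define $h>0$ by $h^2=\phi^2/\|\phi\|_2^2+\mu/\|\sqrt\mu\|_2^2$, so that $\int h^2=2$. Multiplying by $\phi(t)$ and integrating gives
\[
\|\phi\|_2^2\leq\Lambda\|\phi\|_2\|\sqrt\mu\|_2\iint\|k(t,s)\|_F\,h(t)h(s)\,ds\,dt\leq8n\Lambda\|\phi\|_2\|\sqrt\mu\|_2,
\]
which proves \eqref{claim}.

\emph{Step 2.} In $L^1(J;\mathrm{Sym}_n)\times L^1(H)$, consider the convex cone of pairs
\[
\bigl(XX^\top-D,\ \|X\|_F^2+g^{-2}\|U\|_F^2+d\bigr),
\]
where $(X,U/g)$ has finitely many columns, all in $\mathcal T$, and $D\geq0$, $d\geq0$ are integrable. Its closure contains the constant pair $(I,R^2)$. Otherwise some functional $(G,r)\mapsto\int_J\tr(ZG)-\int_H\mu r$, with $Z,\mu\in L^\infty$, would be nonpositive on the cone and positive at $(I,R^2)$. Varying $D$ and $d$ would give $Z\geq0$ and $\mu\geq0$, contradicting \eqref{claim}.

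Consequently, there are such pairs $(X_j,U_j)$ and functions $e_j\geq0$, with $e_j\to0$ in $L^1(H)$, for which
\begin{equation}\label{approx}
X_jX_j^\top\geq(1-e_j)I\ \text{ on }J,\qquad\|X_j\|_F^2+g^{-2}\|U_j\|_F^2\leq R^2+e_j\ \text{ on }H.
\end{equation}

\emph{Step 3.} We have $\int_{\{e_j>1\}}\|U_j\|_F^2\leq g^2(R^2+1)\|e_j\|_1\to0$. Replace $U_j$ by zero on $\{e_j>1\}$, keeping $X_j(a)=0$. This changes $X_j$ by $o(1)$ uniformly. By hypothesis, every state is reachable from zero at a time of $J$, hence also at time $b$, with a bounded input. So a correction of the input that is $o(1)$ in $L^\infty$ restores $X_j(b)=0$. These estimates are linear and act on each column separately, so in the Frobenius norm they do not depend on the number of columns.

After these changes, $\|U_j\|_F\leq g\sqrt{R^2+1}+o(1)$, and the $X_j$ are uniformly Lipschitz. By \eqref{approx}, the functions
\[
\bigl(\|X_j\|_F-R\bigr)_+\ \text{ on }H,\qquad\Bigl(1-\min_{|\xi|=1}|X_j^\top\xi|\Bigr)_+\ \text{ on }J
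\]
tend to zero in $L^1$. Being uniformly Lipschitz, they tend to zero uniformly. Any sufficiently large $j$ gives the conclusion.
\end{proof}

The last lemma provides short pulses in the directions that the input of \eqref{dual} reaches directly. Its proof uses the extreme point argument familiar from the bang-bang principle.

\begin{lemma}\label{pulse}
Let $s_0$ be a Lebesgue point of $C$, let $\Pi$ be the orthogonal projector onto the range of $C(s_0)^\top$, and let $0<\epsilon<1$. For every sufficiently small $h>0$ there are an $n\times n$ dual trajectory $Y$ on $\Delta=[s_0,s_0+h]$, vanishing at both endpoints, and a function $\theta\colon\Delta\to[-1,1]$ such that:
\begin{itemize}
\item[a)] $\|Y-\theta\Pi\|\leq\epsilon$ on $\Delta$;
\item[b)] $|\theta|=1$ on a set of measure at least $(1-\epsilon)h$, and $\theta=1$ on a set of measure at least $(1-\epsilon)h/2$.
\end{itemize}
\end{lemma}

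\begin{proof}
Choose a matrix $D$ with $C(s_0)^\top D=\Pi$ and an integer $\ell\geq2n^2/\epsilon$. For $1\leq i\leq\ell$, fix a Lipschitz function $\varphi_i\colon[0,1]\to[0,1]$ that vanishes outside $((i-1)/\ell,i/\ell)$ and equals $1$ on a fraction $1-\epsilon/2$ of that interval. Put $\theta_i(s)=\varphi_i((s-s_0)/h)$. The input $\dot\theta_iD$ produces
\[
Y_i(s)=\int_{s_0}^s\Phi(r,s)^\top C(r)^\top D\,\dot\theta_i(r)\,dr=\theta_i(s)\Pi+o(1)
\]
uniformly on $\Delta$ as $h\to0$, because $\dot\theta_i=O(1/h)$ and $s_0$ is a Lebesgue point.

The set of $\lambda\in[-1,1]^\ell$ with $\sum_i\lambda_iY_i(s_0+h)=0$ is a nonempty polytope, cut out by $n^2$ linear equations. An extreme point $\lambda$ has at most $n^2$ coordinates in $(-1,1)$. Take $Y=\sum\lambda_iY_i$ and $\theta=\sum\lambda_i\theta_i$. Then a) holds for small $h$, and $|\theta|=1$ on a fraction at least $(1-n^2/\ell)(1-\epsilon/2)\geq1-\epsilon$ of $\Delta$. Replacing $\lambda$ by $-\lambda$ if necessary gives b).
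\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Let $A,C$ be measurable and locally bounded, and let $\nu_0,\nu_1\geq0$. The following are equivalent.
\begin{itemize}
\item[i)] The type $(\nu_0,\nu_1)$ is attainable for $(A,C)$.
\item[ii)] Conditions $(\mathrm O_{\nu_0,\nu_1})$ and $(\mathrm S_{\nu_0+\nu_1})$ hold.
\item[iii)] There are a gain $K$ and a locally Lipschitz matrix function $T$ with
\begin{equation}\label{Tbound}
c^{-1}e^{-2\nu_0t}I\leq T(t)^\top T(t)\leq ce^{2\nu_1t}I,
\end{equation}
such that $\Phi_K(t,s)=T(t)^{-1}T(s)$ and the pair $(0,CT^{-1})$ is UCO.
\end{itemize}
\end{theorem}

\begin{remark}
Statement iii) is a normal form: in the variable $Tx$ the closed loop has zero plant and is UCO. It also gives $\|\Phi_K(t,s)\|\leq ce^{(\nu_0+\nu_1)s}e^{\nu_0|t-s|}$. Hence the closed loop has nonuniform bounded growth, even when the original plant does not.
\end{remark}

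\begin{proof}
The implication i)$\Rightarrow$ii) is Proposition \ref{necessary}. For iii)$\Rightarrow$i), let $\Gamma$ be the Gramian of $(0,CT^{-1})$ on $[t,t+\sigma]$. The two Gramians of the closed loop are $T(t)^\top\Gamma T(t)$ and $T(t+\sigma)^\top\Gamma T(t+\sigma)$, so \eqref{Tbound} gives \eqref{type}.

Assume ii). Choose one $\sigma$ for which \eqref{O} holds and, by Proposition \ref{steer}, \eqref{E} holds with $\nu=\nu_0+\nu_1$. For $k\geq0$ put
\[
J_k=[k\sigma,(k+1)\sigma],\quad H_k=J_{k-1}\cup J_k\cup J_{k+1},\quad v_k=e^{-\nu_0k\sigma},\quad w_k=e^{\nu_1k\sigma},
\]
where $J_{-1}=\emptyset$. By a \emph{frame} we mean a family of dual trajectories on $[0,\infty)$ that consists, for each $k$, of finitely many members vanishing outside $H_k$ together with their inputs. We arrange them as the columns of $(X,U)$ and write $\Sigma=XX^\top$. Only finitely many columns are nonzero on a bounded interval.

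\medskip
\emph{Step 1: a frame of the right size.}
Let $k\geq1$, $t\in J_k$ and $|\xi|=1$. By Proposition \ref{steer} we can steer $0$ to $\xi$ on $[t-\sigma,t]$ and $\xi$ to $0$ on $[t,t+\sigma]$. After extension by zero, the hypothesis of Lemma \ref{frame} holds for $J_k\subset H_k$, with $\Lambda=cw_k/v_k$ and the number $g((k+1)\sigma)$. We multiply the resulting columns by $v_k$. For $k=0$ we take the columns of $\Phi(0,s)^\top$ on $J_0$, with zero input, and steer them to zero on $J_1$. Together these columns form a frame satisfying
\begin{equation}\label{Sigma}
c^{-1}v_k^2I\leq\Sigma\leq cw_k^2I\quad\text{on }J_k
\end{equation}
and
\begin{equation}\label{Ubound}
\|U\|\leq cw_k\,g((k+2)\sigma)\quad\text{on }J_k.
\end{equation}

\medskip
\emph{Step 2: matching the frame to the size of $C$.}
We modify the frame so that \eqref{Sigma} still holds and, for every $k$,
\begin{equation}\label{tuned}
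c^{-1}\leq\int_{J_k}\tr\bigl(C\Sigma^{-1}C^\top\bigr)\,ds\leq c.
\end{equation}
Estimate \eqref{Ubound} may be lost here; it is needed only for Theorem \ref{gainsize}.

Fix $k$ and let $r^2=\int_{J_k}\|C\|_F^2$. By \eqref{O} and \eqref{Sigma}, there are numbers $v=v_k/c$ and $w=cw_k$ with $v\leq r\leq w$ and $v^2I\leq\Sigma\leq w^2I$ on $J_k$. Let $\epsilon>0$. By Vitali's covering theorem there are finitely many disjoint intervals $\Delta_i=[s_i,s_i+h_i]$ in the interior of $J_k$, covering it up to measure $\epsilon$, such that Lemma \ref{pulse} provides $Y_i,\theta_i,\Pi_i$ on $\Delta_i$ and
\[
\sup_{\Delta_i}\|X-X(s_i)\|\leq\epsilon,\qquad\int_{\Delta_i}\|C-C(s_i)\|\leq\epsilon h_i.
\]
Extend $Y_i$ by zero. Replace $X$ by $X-\sum_iY_iX(s_i)$, changing the inputs accordingly, and add the columns of the matrices $rY_i$ as new members. A member belonging to $H_l$ is altered only if it is nonzero at some $s_i$, and in that case $J_k\subset H_l$. So we still have a frame, and nothing changes outside the intervals $\Delta_i$.

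In what follows, the constants in $O(\epsilon)$ depend only on $n,v,w,\sigma$ and $\sup_{J_k}\|C\|$. On $\Delta_i$ the new matrix $\Sigma$ equals $\Sigma_i+O(\epsilon)$, where
\[
\Sigma_i=(I-\theta_i\Pi_i)\,\Sigma(s_i)\,(I-\theta_i\Pi_i)+r^2\theta_i^2\,\Pi_i.
\]
This matrix satisfies
\[
\tfrac12v^2I\leq v^2(I-\Pi_i)+\bigl(v^2(1-\theta_i)^2+r^2\theta_i^2\bigr)\Pi_i\leq\Sigma_i\leq5w^2I.
\]
Since $C(s_i)=C(s_i)\Pi_i$, it follows that
\[
\tr\bigl(C(s_i)\Sigma_i^{-1}C(s_i)^\top\bigr)\leq r^{-2}\|C(s_i)\|_F^2\qquad\text{where }|\theta_i|=1.
\]
Equality holds where $\theta_i=1$, because there $\Sigma_i$ is block diagonal and equals $r^2I$ on the range of $\Pi_i$. Moreover, $\sum_ih_i\|C(s_i)\|_F^2=r^2+O(\epsilon)$. By part b) of Lemma \ref{pulse}, the integral in \eqref{tuned} lies between $\frac12-O(\epsilon)$ and $1+O(\epsilon)$.

We choose $\epsilon$, depending on $k$, so small that this integral lies in $[\frac14,2]$ and that $\frac14v^2I\leq\Sigma\leq6w^2I$ on $J_k$. The modifications for different $k$ do not interact. Thus \eqref{Sigma} and \eqref{tuned} hold with constants independent of $k$.

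\medskip
\emph{Step 3: a feedback that conserves $\Sigma$.}
We pass from second moments to a feedback as is usual in covariance control (compare \cite{HS}). Put $K_0=\Sigma^{-1}XU^\top$ and $A_0=A-K_0C$. By \eqref{dual},
\[
\dot\Sigma=-A^\top\Sigma-\Sigma A+C^\top UX^\top+XU^\top C=-A_0^\top\Sigma-\Sigma A_0.
\]
Hence $L(t)=\Sigma(0)^{1/2}\Phi_{K_0}(0,t)$ satisfies $L^\top L=\Sigma$. Define
\[
\widehat C=CL^{-1},\qquad\widehat X=L^{-\top}X,\qquad\widehat U=U-K_0^\top X=U(I-\widehat X^\top\widehat X).
\]
From $\frac{d}{dt}L^{-1}=A_0L^{-1}$ we obtain
\begin{equation}\label{hat}
\frac{d}{dt}\widehat X=\widehat C^\top\widehat U,\qquad\widehat X\widehat X^\top=I,\qquad\|\widehat U\|\leq\|U\|.
\end{equation}
In addition, \eqref{tuned} becomes $c^{-1}\leq\int_{J_k}\|\widehat C\|_F^2\leq c$. So on each $J_k$ at least one direction is well observed by $\widehat C$. A second feedback will rotate each coordinate axis, in turn, into that direction.

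\medskip
\emph{Step 4: rotations.}
We realize matrices close to the identity by the standard device from the theory of attainability; see \cite{MP,Kozlov}. Let $b=a+4\sigma$, and let $Q\in SO(n)$ satisfy $\|Q-I\|\leq\frac12$. On $[a,b]$ put
\[
W(s)=I+\widehat X(s)\widehat X(b)^\top(Q-I),\qquad V(s)=\widehat U(s)\widehat X(b)^\top(Q-I).
\]
No column of $\widehat X$ is nonzero at both $a$ and $b$, so $W(a)=I$. By \eqref{hat}, $W(b)=Q$, $\|W-I\|\leq\frac12$ and $\dot W=\widehat C^\top V$. The gain $\widehat K=W^{-\top}V^\top$ satisfies $\|\widehat K\|\leq\|U\|$ and
\[
\frac{d}{ds}W^{-\top}=-\widehat K\widehat C\,W^{-\top}.
\]
Thus the transition matrix of $-\widehat K\widehat C$ goes from $I$ to $Q^{-\top}=Q$, and along the way both it and its inverse have norm at most $2$. Every element of $SO(n)$ is the seventh power of a rotation whose angles are at most $\pi/7<\frac12$. Every rotation can therefore be realized on any interval of length $28\sigma$, with the same bounds.

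Divide $[0,\infty)$ into cycles of length $29\sigma$, indexed by $j\geq0$, and put
\[
\Gamma_j=\int_{J_{29j+28}}\widehat C^\top\widehat C\,ds.
\]
Let $e_1,\dots,e_n$ be the standard basis and let $i\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. Choose $O_j\in SO(n)$ so that $O_je_i$ is an eigenvector for the largest eigenvalue of $\Gamma_j$. Since $\tr\Gamma_j\geq c^{-1}$,
\begin{equation}\label{axis}
O_j^\top\Gamma_jO_j\geq(cn)^{-1}e_ie_i^\top.
\end{equation}
On the first $28$ blocks of cycle $j$ we realize $O_jO_{j-1}^{-1}$, where $O_{-1}=I$, and on the last block we take $\widehat K=0$. The solution of $\dot\Psi=-\widehat K\widehat C\Psi$ with $\Psi(0)=I$ then equals $O_j$ on $J_{29j+28}$, and $\|\Psi^{\pm1}\|\leq2$ everywhere.

Finally, set
\begin{equation}\label{K}
K=K_0+L^{-1}\widehat K,\qquad T=\Psi^{-1}L.
\end{equation}
Then $K$ is a gain and $T^{-1}=L^{-1}\Psi$ is a fundamental matrix of $A-KC$. Estimate \eqref{Tbound} follows from \eqref{Sigma}. Also $CT^{-1}=\widehat C\Psi$. An interval of length $\tau\geq29(n+1)\sigma$ contains $n$ consecutive cycles, so \eqref{axis} and \eqref{tuned} give
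\[
(cn)^{-1}I\leq\int_t^{t+\tau}\Psi^\top\widehat C^\top\widehat C\Psi\,ds\leq4c\Bigl(\frac\tau\sigma+2\Bigr)I.
\]
For a zero plant the two Gramians coincide with this integral, and iii) is proved.
\end{proof}

Let $\gamma_0$, $\gamma_1$ and $\eta$ be the infima of the nonnegative exponents for which, respectively, the lower bound in \eqref{O}, the upper bound in \eqref{O} and $(\mathrm S_\nu)$ hold for some $\sigma,c$. We set $\inf\emptyset=\infty$. Since a common window can always be chosen, Theorem \ref{main} gives at once the following description.

\begin{corollary}\label{polygon}
Some type is attainable if and only if $\gamma_0,\gamma_1,\eta$ are finite. In that case the closure of the set of attainable types is
\[
\{(\nu_0,\nu_1):\ \nu_0\geq\gamma_0,\ \ \nu_1\geq\gamma_1,\ \ \nu_0+\nu_1\geq\eta\},
\]
and the infimum of $\max\{\nu_0,\nu_1\}$ over the attainable types is $\max\{\gamma_0,\gamma_1,\eta/2\}$.
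\end{corollary}

The last example of Subsection \ref{examples} shows that the attainable set need not be closed.

\subsection{The uniform case; size of the gain and detectability}
By Theorem \ref{main}, a system can be made UCO if and only if $(\mathrm O_{0,0})$ and $(\mathrm S_0)$ hold. We can also decide whether this is possible with an exponentially bounded gain, as considered in \cite{H}, and with which exponent.

\begin{theorem}\label{gainsize}
Let $\delta\geq0$ and suppose that $\|C(t)\|\leq ce^{\delta t}$. There is a gain with $\|K(t)\|=O(e^{\delta t})$ for which $(A-KC,C)$ is UCO if and only if $(\mathrm O_{0,0})$ holds and there are $\sigma,c$ such that
\begin{equation}\label{Edelta}
\max_{[t,t+\sigma]}|x|\leq c\int_t^{t+\sigma}\bigl(|\dot x-Ax|+e^{\delta t}|Cx|\bigr)\,ds
\end{equation}
for all $t\geq0$ and all absolutely continuous $x$.
\end{theorem}

\begin{proof}
For sufficiency, repeat the previous proof with $\nu_0=\nu_1=0$ and $g(t)=e^{\delta t}$. Now \eqref{tuned} follows directly from \eqref{O} and \eqref{Sigma}, so we omit Step 2 and keep \eqref{Ubound}. Since $K_0=L^{-1}\widehat XU^\top$, formula \eqref{K} gives $\|K\|\leq2\|L^{-1}\|\,\|U\|\leq ce^{\delta t}$.

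For necessity, let $\sigma$ be the threshold of the closed loop. Proposition \ref{necessary} gives $(\mathrm O_{0,0})$ and a uniform bound for $\Phi_K$ on windows of length $\sigma$. On $[t,t+\sigma]$ write $x(s)=\Phi_K(s,t)x(t)+e(s)$. Variation of constants bounds $\max|e|$ by $c\int|\dot x-Ax+KCx|$, hence by the right side of \eqref{Edelta}. If $M_K$ denotes the first Gramian of the closed loop, then
\[
M_K(t,t+\sigma)x(t)=\int_t^{t+\sigma}\Phi_K(s,t)^\top C^\top(Cx-Ce)\,ds.
\]
Therefore $|x(t)|\leq ce^{\delta t}\int|Cx|+c\max|e|$, and \eqref{Edelta} follows.
\end{proof}

Condition $(\mathrm S_0)$ alone also has a dynamical meaning. In statement a) below the two gains are unrelated, and neither closed loop is assumed to have bounded growth.

\begin{theorem}\label{twosided}
For measurable, locally bounded $A,C$, the following are equivalent.
\begin{itemize}
\item[a)] There are gains $K_+,K_-$ and $\lambda>0$ such that
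\[
\|\Phi_{K_+}(t,s)\|+\|\Phi_{K_-}(s,t)\|\leq ce^{-\lambda(t-s)}\qquad(t\geq s\geq0).
\]
\item[b)] Condition $(\mathrm S_0)$ holds.
\item[c)] There are a gain $K$ and a positive scalar step function $\rho$, with locally finitely many jumps, such that $(A-KC,\rho C)$ is UCO.
\item[d)] For every $\lambda\in\R$ there are a gain $K$ and a constant $c$ such that
\[
c^{-1}e^{\lambda(t-s)}|\xi|\leq|\Phi_K(t,s)\xi|\leq ce^{\lambda(t-s)}|\xi|\qquad(t,s\geq0,\ \xi\in\R^n).
\]
\end{itemize}
\end{theorem}

\begin{proof}
a)$\Rightarrow$b). A silent motion on $[t,t+\sigma]$ is a motion of both closed loops, with the same force. Hence
\[
|x(s)|\leq ce^{-\lambda(s-t)}|x(t)|+c\|f\|,\qquad|x(t)|\leq ce^{-\lambda\sigma}|x(t+\sigma)|+c\|f\|.
\]
Choose $\sigma$ with $ce^{-\lambda\sigma}\leq\frac12$. Then $|x(t)|\leq2c\|f\|$, and the first inequality gives $(\mathrm S_0)$.

b)$\Leftrightarrow$c). The pairs $(A,C)$ and $(A,\rho C)$ have the same silent motions and the same closed loop plants. So c) implies b) by Theorem \ref{main}. If b) holds with window $\sigma$, then $C$ cannot vanish almost everywhere on any $J_k$, since otherwise unforced solutions would be silent. Put $\rho=(\int_{J_k}\|C\|_F^2)^{-1/2}$ on $[k\sigma,(k+1)\sigma)$. Then $\rho C$ satisfies $(\mathrm O_{0,0})$ with window $2\sigma$, and Theorem \ref{main} gives c).

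b)$\Rightarrow$d). Multiplication by $e^{\lambda(s-t)}$ sends the silent motions of $(A-\lambda I,C)$ on $[t,t+\sigma]$ to those of $(A,C)$, and multiplies the force by the same factor. Thus $(A-\lambda I,\rho C)$, with $\rho$ as above, satisfies $(\mathrm O_{0,0})$ and $(\mathrm S_0)$. Statement iii) of Theorem \ref{main} for this pair gives d).

d)$\Rightarrow$a). Take $\lambda=-1$ for $K_+$ and $\lambda=1$ for $K_-$.
\end{proof}

\subsection{Consequence of duality; the nonuniformities of controllability}
Consider $\dot x=Ax+Bu$, with $A,B$ measurable and locally bounded. We say that $(A,B)$ is \emph{nonuniformly completely controllable of type $(\nu_0,\nu_1)$} if the two Gramians used in \cite{HMR},
\[
\int_t^{t+\sigma}\Phi(\tau,s)B(s)B(s)^\top\Phi(\tau,s)^\top ds,\qquad\tau\in\{t,t+\sigma\},
\]
satisfy \eqref{type} for all $t\geq0$ and all $\sigma$ above a constant threshold.

\begin{theorem}
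There is a measurable, locally bounded $F$ for which $(A-BF,B)$ is nonuniformly completely controllable of type $(\nu_0,\nu_1)$ if and only if there are $\sigma,c$ such that, for all $t\geq0$:
\begin{itemize}
\item[a)] $c^{-1}e^{-2\nu_0t}\leq\int_t^{t+\sigma}\|B(s)\|_F^2\,ds\leq ce^{2\nu_1t}$;
\item[b)] any state $\xi_0$ can be steered to any state $\xi_1$ on $[t,t+\sigma]$, by a bounded input of unrestricted size, in such a way that $|x|\leq ce^{(\nu_0+\nu_1)t}(|\xi_0|+|\xi_1|)$.
\end{itemize}
\end{theorem}

\begin{proof}
The two Gramians of $(A-BF,B)$ are the Gramians $M$ and $N$ of the pair $(-A^\top-KB^\top,B^\top)$, where $K=-F^\top$. The dual system of $(-A^\top,B^\top)$ is $\dot x=Ax+Bu$. Apply Theorem \ref{main} to this pair, and use Proposition \ref{steer} to rewrite $(\mathrm S_{\nu_0+\nu_1})$ as b).
\end{proof}

For $\nu_0=\nu_1=0$, this is a feedback invariant counterpart of Tonkov's criterion, in which the bound on the input is replaced by a bound on the state.

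\section{Conclusions and comments}

On windows of fixed length, the size of the output matrix and the silent motions determine which nonuniformities output feedback can attain. Within the limits set by $C$, feedback can exchange one exponent for the other, and silent motions impose the only further restriction on their sum. The proof is an existence proof, and the gain at a given time uses the coefficients over a later interval of bounded length.

\medskip
Three questions are not settled here.

\medskip
\noindent a) We required the same exponents for $M$ and $N$. The attainable set of the four exponents of \cite{HM1,HM2}, or of the two exponents of $M$ alone, remains to be described.

\medskip
\noindent b) Theorem \ref{gainsize} controls the gain for the type $(0,0)$. For other types, Step 2 uses Lebesgue points of $C$ and gives no growth estimate for $K$.

\medskip
\noindent c) Our necessary conditions apply to gains of the form $K=BF$ with a prescribed $B$. They are sufficient when $B$ has a measurable, locally bounded right inverse. For a general $B$ the classification is open.

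\end{document}
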